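\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem*{inftheorem}{Theorem (informal)}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\en}{\mathfrak{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}

\title{Nonlinearity Can Remove a Computational Curse of Dimensionality:\\
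Layered Potentials in the Periodic Schr\"odinger Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a potential $f$ from noisy observations of the solution of $-\Delta u+fu=1$ on the $d$-dimensional torus. The potential follows a generalised additive model $f(x)=F(g_1(x_1)+\dots+g_d(x_d))$, where $F\in C^\alpha$, the $g_j$ are increasing $C^\gamma$ diffeomorphisms of the circle, and $\gamma\ge\alpha\ge10$ are integers. We construct an estimator that runs in polynomial time for each fixed $d$ and converges in $L^2$ at the rate $n^{-\alpha/(4\alpha+6+10/(\gamma-1))}$, whatever the value of $d$. If instead $f$ is observed directly, or through the linearised equation, the exponent of an efficient estimator is $O(1/d)$. This lower bound is unconditional for algorithms that make polynomially many noisy linear queries, as ours does. It holds for all polynomial-time estimators in white noise under the tensor PCA conjecture. In the same two senses, the exponent in the nonlinear problem is at most $\alpha/(4\alpha+6)$ once $d\ge8\gamma(\alpha+1)$, so that our rate is then nearly optimal. The mechanism is homogenisation: fine layers generate an effective potential from which the $g_j$ can be read off one coordinate at a time.
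\end{abstract}

\tableofcontents

\section{Introduction}

A function of many variables that is assembled from functions of few variables can often be estimated as accurately as its parts. The standard example is the generalised additive model
\begin{equation}\label{eq:gam}
f(x)=F\big(g_1(x_1)+\dots+g_d(x_d)\big),
\end{equation}
with $F,g_1,\dots,g_d$ unknown. In regression, rates whose exponent does not depend on $d$ are attained by penalised least squares \cite{HM}, deep neural networks \cite{SH} and deep Gaussian process priors \cite{FSH}, while Gaussian priors are suboptimal \cite{GRS}. Abraham and Deo \cite{AD} brought this theory to nonlinear inverse problems. They proved that a deep Gaussian process posterior contracts with a dimension-free exponent when $f$ is seen only through the solution of an elliptic equation, such as Darcy's equation or the steady-state Schr\"odinger equation.

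All of these guarantees concern a global optimum or an exact posterior. Abraham and Deo leave computation open \cite[Section 6]{AD}, and the polynomial-time guarantees available for such inverse problems \cite{NW,W} make no use of compositional structure. For an $\alpha$-smooth Schr\"odinger potential the best of them give the $d$-dimensional rate $n^{-\alpha/(2\alpha+4+d)}$; see also \cite{KSV}. We ask how much of the benefit of \eqref{eq:gam} survives in an inverse problem when the estimator has to be computed.

We study the periodic Schr\"odinger problem
\begin{equation}\label{eq:pde}
-\Delta u+fu=1\qquad\text{on }\T^d .
\end{equation}
The potentials are \emph{layered}: they have the form \eqref{eq:gam} with $F\in C^\alpha$ periodic and each $g_j$ an increasing $C^\gamma$ diffeomorphism of the circle. The solution map smooths by two derivatives and is nonlinear, so one expects a noisy observation of $u$ to be less useful than an equally noisy observation of $f$. For efficient algorithms in high dimension the reverse is true.

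\begin{inftheorem}
Consider layered potentials with integer smoothness $\gamma\ge\alpha\ge10$, $L^2$ loss, and noise level $n^{-1/2}$.
\begin{enumerate}[(i)]
\item Given noisy observations of the solution of \eqref{eq:pde}, there is for every $d$ a polynomial-time estimator with rate $n^{-\alpha/(4\alpha+6+10/(\gamma-1))}$.
\item Given noisy observations of $f$, or of the solution of the linearised equation, no efficient estimator has a rate exponent larger than $\alpha/(2\alpha+d/(4\gamma))$.
\item If $d\ge8\gamma(\alpha+1)$, no efficient estimator in the setting of (i) has a rate exponent larger than $\alpha/(4\alpha+6)$.
\end{enumerate}
Parts (ii) and (iii) are unconditional if ``efficient'' means making polynomially many noisy linear queries, which the estimator in (i) does. They hold for all polynomial-time estimators in white noise if the tensor PCA conjecture is true.
\end{inftheorem}

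The precise statements are Theorems \ref{thm:upper} and \ref{thm:lower}. For smooth potentials in high dimension they give three distinct rates. Unlimited computation achieves roughly $n^{-1/2}$. Efficient computation with the nonlinear equation achieves roughly $n^{-1/4}$. Efficient computation with direct or linearised data achieves only $n^{-O(1/d)}$. The degree of the polynomial in (i) depends on $d$, and the lower bounds exclude polynomials of every degree.

The explanation is as follows. Write $g=g_1+\dots+g_d$ and take $f=1+\varepsilon\cos(\lambda g)$ with $\lambda$ large. Since $e^{\ii\lambda g}=\prod_je^{\ii\lambda g_j}$, the signal is essentially a rank-one tensor of order $d$. It is almost invisible to a linear functional unless many factors have already been guessed. A quadratic functional could cancel the unknown phases, but squaring the data also squares the noise. The equation \eqref{eq:pde} forms such a functional \emph{before} the noise is added. The oscillation acts on $u$ like the effective potential $-\varepsilon^2/(2\lambda^2|\nabla g|^2)$, and the one-dimensional marginals of this potential depend monotonically on the $g_j'$. We turn this observation into an estimate that is uniform over all $F\in C^\alpha$ and assumes no separation of scales (Proposition \ref{prop:hom}). It locates each $g_j$ on a short interval to within a fraction of a wavelength, which is enough to start a Newton iteration.

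Several ingredients are classical. Effective potentials of this kind appear in periodic homogenisation \cite{BLP,DVW}, and homogenised models have been used for multiscale inversion in \cite{NPS,FE}. Marginal integration for additive models is due to \cite{LN}, and the recovery of the $g_j$ from partial derivatives to \cite{H}. The query model is a version of that of Kearns \cite{K}. Hiding a parity in a composition is a familiar source of hardness \cite{DV}, and our proof of (ii) follows the usual pattern for tensor PCA \cite{MR,DH,BB}. We include (ii) for comparison. The main contributions are (i), the nearly matching bound (iii), and the resulting separation between a nonlinear inverse problem and its linearisation.

Section \ref{sec:setting} describes the statistical and computational models. Section \ref{sec:estimator} constructs the estimator, and Section \ref{sec:rates} states its rate. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:discussion} discusses their scope. The proofs are in Appendix \ref{app:proofs}, apart from the estimates for \eqref{eq:pde}, which are in Appendix \ref{app:pde}.

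\section{Setting}\label{sec:setting}

\subsection{Notation}

Let $\T=\R/2\pi\Z$. Integrals over $\T^k$, the norms $\|\cdot\|_p$ and the bilinear pairing $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure. The norm $\|\cdot\|_{C^k}$ is the largest supremum norm of a derivative of order at most $k$. We write $\avg_I$ for the average over an interval $I$. Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on $d$, on the class parameters $\alpha,\gamma,R$ and on other fixed exponents. They never depend on $n$ or $f$, and all $o(\cdot)$ terms are uniform in $f$.

We denote by $K_N$ the tensor product de la Vall\'ee Poussin kernel, and also convolution with it. It is an even trigonometric polynomial of degree less than $2N$ in each variable, and $\|K_N\|_1\lesssim1$. We use the inequalities of Jackson and Bernstein,
\[
\|K_N\varphi-\varphi\|_{C^j}\lesssim N^{j-k}\|\nabla^k\varphi\|_\infty\quad(j<k),\qquad
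\|\nabla^jK_N\varphi\|_p\lesssim N^j\|\varphi\|_p .
\]

\subsection{Layered Potentials}

Fix positive integers $\alpha,\gamma$ and a constant $R\ge2$. The class $\F=\F_d(\alpha,\gamma,R)$ consists of the functions $f=F\circ g$ on $\T^d$, with $g(x)=\sum_jg_j(x_j)$, such that
\begin{gather*}
F:\T\to[R^{-1},R],\qquad\|F\|_{C^\alpha}\le R,\\
g_j(t+2\pi)=g_j(t)+2\pi,\qquad g_j(0)=0,\qquad g_j'\ge R^{-1},\qquad\|g_j'\|_{C^{\gamma-1}}\le R .
\end{gather*}
The level sets of $g$ are the layers and $F$ is the profile across them. The normalisation $g_j(0)=0$ loses nothing, since constants can be absorbed in $F$. No monotonicity or other nondegeneracy is required of $F$. The choice $g_j(t)=t$ gives a periodic version of the functions used against Gaussian priors in \cite[Section 5]{AD}. We write $\clip$ for the projection of $\R$ onto $[R^{-1},R]$.

\subsection{The Inverse Problem and Two Linear Comparisons}

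Let $G(f)$ be the solution of \eqref{eq:pde}. We compare $G$ with direct observation and with its linearisation at the constant potential $1$:
\[
G_{\rm dir}(f)=f,\qquad G_{\rm lin}(f)=1-(1-\Delta)^{-1}(f-1).
\]
For $\G\in\{G,G_{\rm dir},G_{\rm lin}\}$, the \emph{white noise model} is
\begin{equation}\label{eq:wn}
Y=\G(f)+n^{-1/2}W,
\end{equation}
where $W$ is Gaussian white noise on $L^2(\T^d)$. The \emph{random design model}, which is the one used in \cite{AD}, consists of $n$ independent pairs
\begin{equation}\label{eq:rd}
(X_i,Y_i),\qquad Y_i=\G(f)(X_i)+\epsilon_i,
\end{equation}
with $X_i$ uniform on $\T^d$ and $\epsilon_i\sim N(0,1)$ independent of $X_i$. An estimator \emph{attains the exponent} $r$ if $\sup_{f\in\F}P_f(\|\hat f-f\|_2>Cn^{-r})\to0$ for some constant $C$.

\subsection{Models of Computation}

A \emph{polynomial-time estimator} is a possibly randomised algorithm that performs at most $n^{C}$ real arithmetic operations and returns the coefficients of a trigonometric polynomial. In \eqref{eq:wn} its input is the list of Fourier coefficients of $Y$ up to a polynomial cut-off. The constant $C$ may depend on $d,\alpha,\gamma,R$, which are fixed and known.

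A \emph{query algorithm} is deterministic and has no direct access to the data. It adaptively submits at most $n^C$ bounded functions $\varphi$, and receives arbitrary numbers $Q(\varphi)$ subject to
\begin{equation}\label{eq:query}
|Q(\varphi)-\langle\G(f),\varphi\rangle|\le\tau\|\varphi\|_*,\qquad
\tau=n^{-1/2}(\log n)^2,\quad\|\varphi\|_*=\|\varphi\|_2+n^{-1/2}\|\varphi\|_\infty .
\end{equation}
A complex query stands for two real ones. The running time is unrestricted. Such an algorithm attains the exponent $r$ if $\|\hat f-f\|_2\le Cn^{-r}$ for all $f\in\F$ and all answers satisfying \eqref{eq:query}.

\begin{lemma}\label{lem:transfer}
Suppose a query algorithm submits its queries in a bounded number of rounds, each round depending only on the answers in earlier rounds. Then in either \eqref{eq:wn} or \eqref{eq:rd} the queries can be answered by linear statistics so that, uniformly over $\F$, all answers satisfy \eqref{eq:query} with probability tending to one.
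\end{lemma}

\section{The Estimator}\label{sec:estimator}

In this section $\gamma\ge\alpha\ge10$ and $u=G(f)$. We describe the estimator as a query algorithm. Its target accuracy is $\lambda^{-\alpha}$, where
\begin{equation}\label{eq:lambda}
\lambda=\lfloor n^{1/q_0}\rfloor,\qquad q_0=4\alpha+6+\frac{10}{\gamma-1}.
\end{equation}
Since $f=(1+\Delta u)/u$, a natural \emph{pilot estimator} at resolution $N$ is
\[
f_N^{\rm pil}(x)=\clip\left(\frac{1+Q(\Delta K_N(x-\cdot))}{\clip Q(K_N(x-\cdot))}\right),
\]
evaluated on a grid of mesh at most $1/n$ and interpolated multilinearly. If $d\le2\alpha+2$ we simply return $f^{\rm pil}_\lambda$. For the rest of the construction assume $d\ge2\alpha+3$, and put
\begin{equation}\label{eq:params}
\Gamma=(\gamma-1)(d-1),\quad\rho=\lambda^{-(2\alpha+3)/\Gamma},\quad
\mu=\lceil\lambda^{1/(\gamma-1)}/\rho\rceil,\quad\nu_0=\lfloor n^{1/(2\alpha+5+d)}\rfloor .
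\end{equation}

\subsection{The Homogenised Marginal Equation}

Let $c=\int_\T F$ and $H=F-c$. Let $H_1,H_2$ be the mean-zero periodic functions with $H_1'=H$ and $H_2'=H_1$. For non-constant $F$ define
\[
\en=\|H_1\|_2^2,\qquad\delta=\|H_2\|_2/\|H_1\|_2 .
\]
One should think of $\en$ as the strength of the effective potential and of $\delta$ as a typical wavelength of the layers. Let $u_j(x_j)$ be the integral of $u$ over all variables except $x_j$, and set
\[
m_j=c\,(1+u_j''-c\,u_j).
\]
Given the number $c$, estimating $m_j$ is a one-dimensional linear problem. The next result says that $m_j$ nearly determines a first-order differential equation for $g_j$. We state it for $j=1$ and write $x'=(x_2,\dots,x_d)$. Define $\Psi(y,p)=a(y)-E(y,p)$, where
\[
a(y)=\int H\Big(y+\sum_{j\ge2}g_j(x_j)\Big)\ud x',\qquad
E(y,p)=\int\frac{H_1\big(y+\sum_{j\ge2}g_j(x_j)\big)^2}{p^2+\sum_{j\ge2}g_j'(x_j)^2}\ud x' .
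\]

\begin{proposition}\label{prop:hom}
For every non-constant $f\in\F$,
\begin{equation}\label{eq:hom}
\|m_1-\Psi(g_1,g_1')\|_2\lesssim\en\delta .
\end{equation}
Moreover, for $y\in\R$, $p\in[(2R)^{-1},2R]$ and $k+l\le\Gamma$,
\begin{equation}\label{eq:Psi}
|a^{(k)}(y)|\lesssim1,\qquad|\partial_y^k\partial_p^lE(y,p)|\lesssim\en,\qquad\partial_p\Psi(y,p)\simeq\en .
\end{equation}
\end{proposition}

The linearised equation retains only the term $a$. When $F$ oscillates rapidly, $a$ is smaller than $F-c$ by a power of the frequency that grows with $d$. The term $E$ is the average of a nonnegative function and cannot cancel in this way.

\subsection{Local Search for the Inner Functions}\label{sec:list}

The function $\Psi$ is unknown, but by \eqref{eq:Psi} it is locally very close to a polynomial of bounded degree. We can afford to try every such polynomial.

Let $\ell=c_1\rho$, where $c_1$ is a small constant fixed in the proof. Enumerate all $\hat c,t_0,y_0,p_0$, and all polynomials $P(y,p)$ of degree less than $\Gamma$, for which these four numbers and the coefficients of $P$ lie in $n^{-1}\Z\cap[-C_1,C_1]$. Here $C_1$ is a large constant. For each choice put
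\[
I=[t_0,t_0+\ell],\qquad
D=\{(y,p):|y-y_0|\le2R\ell,\ |p-p_0|\le2R\ell,\ (2R)^{-1}\le p\le2R\}.
\]
The answers $Q(e^{-\ii kx_j})$, $|k|<2\mu$, give a real estimate $\hat u_j$ of $K_\mu u_j$. Set $\hat m_j=\hat c(1+\hat u_j''-\hat c\hat u_j)$.

A \emph{path} is a continuous function $\tilde g$ on $I$ that starts at $y_0$, is linear with slope in $n^{-1}\Z$ on each of $n$ equal subintervals, and satisfies $(\tilde g,\tilde g')\in D$. For each attainable terminal value, find a path that minimises
\begin{equation}\label{eq:cost}
\avg_I|P(\tilde g,\tilde g')-\hat m_j| .
\end{equation}
The values of a path at the nodes lie in $y_0+\ell n^{-2}\Z$, and the cost is additive over subintervals. This is therefore a shortest path problem in a graph of polynomial size. Let $\mathcal L_j$ be the list of all pairs $(I,\tilde g)$ obtained in this way.

\subsection{Demodulation and the Newton Step}\label{sec:newton}

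A \emph{demodulator} is an integer $1\le\xi\le n$ together with one pair $(I_j,\tilde g_j)\in\mathcal L_j$ for each $j$. It defines weights $\omega_j=2\pi\ell^{-1}1_{I_j}e^{-\ii\xi\tilde g_j}$ on $\T$, with $\|\omega_j\|_1=1$.

Suppose we have a continuous estimate $\hat f$ with values in $[R^{-1},R]$. Let $\hat u=G(\hat f)$, and for a resolution $N$ define
\begin{equation}\label{eq:Z}
Z(\psi)=\langle\hat f+1/\hat u,K_N\psi\rangle-Q\big((-\Delta+\hat f)(K_N\psi/\hat u)\big).
\end{equation}
This estimates $\langle f,K_N\psi\rangle$ with a bias that is quadratic in $\hat f-f$. The \emph{Newton step at level $\nu$} takes $N=\lceil\nu^{7/4}\rceil$ and proceeds as follows, with indices read modulo $d$.
\begin{enumerate}
\item For each $j$, let $\hat M_j(x_j,x_{j+1})$ be the trigonometric polynomial with coefficients
\[
Z\Big(e^{-\ii(kx_j+lx_{j+1})}\prod_{i\ne j,j+1}\omega_i(x_i)\Big),\qquad|k|,|l|<2N .
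\]
\item Let $\hat B_j(x_j)=\re\int\partial_j\hat M_j\,\overline{\partial_{j+1}\hat M_j}\ud x_{j+1}$. Abandon the run if $\int\hat B_j<1/n$. Otherwise let $\hat g_j'$ be $\clip(\hat B_j/\int\hat B_j)$, rescaled to have mean one. Set $\hat g_j(0)=0$ and $\hat g(x)=\sum_j\hat g_j(x_j)$.
\item Let $\hat F=\re K_\lambda\sum_{|k|<2\lambda}Z(e^{-\ii k\hat g}\hat g_1')e^{\ii k\cdot}$, and return $\hat f^+=\clip(\hat F\circ\hat g)$.
\end{enumerate}

\subsection{Construction of the Estimator}\label{sec:assembly}

A \emph{run} is specified by a demodulator, an integer $\nu\in[\nu_0,\lambda]$, and an initial estimate. The initial estimate is either $f^{\rm pil}_{\nu_0}$ or a constant in $n^{-1}\Z\cap[R^{-1},R]$. While $\nu<\lambda$, the run applies the Newton step at level $\nu$ and replaces $\nu$ by $\min(\lceil\nu^{1+1/\alpha}\rceil,\lambda)$. The outputs of all runs are the \emph{candidates} $f_1,\dots,f_J$. They include the constants, which come from runs started at $\nu=\lambda$.

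We choose among the candidates by the classical minimum distance method \cite{Y}. Given functions $v_1,\dots,v_J$ and a functional $Z$, the \emph{winner} is an index $i$ minimising $\max_\psi|Z(\psi)-\langle v_i,\psi\rangle|$. The maximum is over the functions $\psi=(v_k-v_l)/\|v_k-v_l\|_2$ with $\|v_k-v_l\|_2\ge n^{-1/2}$, and is zero if there are none.

First find the winner $i_0$ for $v_i=G(f_i)$ and the functional $Q$. Then find the winner for $v_i=f_i$ and the functional \eqref{eq:Z}, formed with $\hat f=f_{i_0}$ and $N=\lambda$. This second winner is the estimator.

\section{Convergence Rates}\label{sec:rates}

\begin{theorem}\label{thm:upper}
Let $\gamma\ge\alpha\ge10$ be integers, $R\ge2$ and $d\ge1$, and let the forward map be $G$. The query algorithm of Section \ref{sec:estimator} runs in polynomial time, uses a bounded number of rounds, and satisfies
\[
\|\hat f-f\|_2\le Cn^{-\frac{\alpha}{4\alpha+6+10/(\gamma-1)}}
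\]
for all $f\in\F_d(\alpha,\gamma,R)$ and all answers obeying \eqref{eq:query}. Consequently a polynomial-time estimator attains the same exponent in each of the models \eqref{eq:wn} and \eqref{eq:rd}. The constant $C$ and the degree of the polynomial may depend on $d$.
\end{theorem}

The exponent is always larger than $\alpha/(4\alpha+8)$. It exceeds the $d$-dimensional exponent $\alpha/(2\alpha+4+d)$ as soon as $d\ge2\alpha+4$.

The number $4\alpha+6$ has a simple source. Layers at frequency $\lambda$ have amplitude at most $\lambda^{-\alpha}$, and generate an effective potential of size $\lambda^{-2\alpha-2}$. Displacing them by one wavelength changes this potential by the fraction $1/\lambda$. The change is visible when $n^{-1/2}\ll\lambda^{-2\alpha-3}$.

\begin{remark}[Unlimited computation]\label{rem:unlimited}
For any $\lambda\ge1$, the class $\F$ has a $\lambda^{-\alpha}$-net in supremum norm with $e^{O(\lambda)}$ elements. Apply the selection step to this net in the model \eqref{eq:wn}. A union bound gives \eqref{eq:query} with $\tau\simeq\sqrt{\lambda/n}$, and Lemma \ref{lem:select} with $\lambda\simeq n^{1/(2\alpha+5)}$ gives the exponent $\alpha/(2\alpha+5)$. The barrier at $\alpha/(4\alpha+6)$ established below is therefore computational.
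\end{remark}

\section{Lower Bounds for Efficient Estimators}\label{sec:lower}

For general polynomial-time estimators we need a hardness assumption.

\begin{conjecture}[Tensor PCA of order $d$]\label{conj}
Let $\sigma_1,\dots,\sigma_d$ be independent and uniform on $\{\pm1\}^L$, and let $\mathcal Z\in(\R^L)^{\otimes d}$ be an independent tensor of independent $N(0,1)$ entries. For any fixed $b>d/4$, no randomised test running in time polynomial in $L$ distinguishes $\mathcal Z$ from $L^{-b}\sigma_1\otimes\dots\otimes\sigma_d+\mathcal Z$ with both error probabilities tending to zero as $L\to\infty$.
\end{conjecture}

The threshold goes back to \cite{MR}. It is supported by sum-of-squares, low-degree and statistical query lower bounds \cite{HKP,KWB,DH}; see \cite{BB} for a reduction from a planted clique hypothesis. The conjecture is often stated for a symmetric spike. That version implies ours, by splitting the coordinates into $d$ blocks.

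\begin{theorem}\label{thm:lower}
Let $\alpha\ge1$, $\gamma\ge2$ and $d\ge3$ be integers, and let $R\ge2$. Define
\[
q(G_{\rm dir})=2\alpha+\frac d{4\gamma},\qquad
q(G_{\rm lin})=2\alpha+4+\frac d{4\gamma},\qquad
q(G)=\min\{q(G_{\rm lin}),\,4\alpha+6\}.
\]
Let $\G$ be one of these forward maps and let $r>\alpha/q(\G)$.
\begin{enumerate}[(i)]
\item No query algorithm attains the exponent $r$ over $\F_d(\alpha,\gamma,R)$.
\item If Conjecture \ref{conj} holds, no polynomial-time estimator attains the exponent $r$ over $\F_d(\alpha,\gamma,R)$ in the white noise model.
\end{enumerate}
\end{theorem}

If $d\ge8\gamma(\alpha+4)$, then $q(G_{\rm lin})>q(G_{\rm dir})\ge4\alpha+8>q_0$. The two theorems therefore give the following separation.

\begin{corollary}\label{cor:sep}
Let $\gamma\ge\alpha\ge10$ be integers, $R\ge2$ and $d\ge8\gamma(\alpha+4)$. Let $r^*(\G)$ be the supremum of the exponents attained over $\F$ by query algorithms. Then
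\[
\max\{r^*(G_{\rm dir}),r^*(G_{\rm lin})\}\le\frac{\alpha}{2\alpha+\frac d{4\gamma}}
<\frac{\alpha}{4\alpha+6+\frac{10}{\gamma-1}}\le r^*(G)\le\frac{\alpha}{4\alpha+6}.
\]
Under Conjecture \ref{conj}, the same inequalities hold for polynomial-time estimators in the white noise model.
\end{corollary}

\section{Further Discussion}\label{sec:discussion}

\subsection{Posterior Computation}

A posterior draw is itself a randomised estimator. Assume Conjecture \ref{conj} and $d\ge8\gamma(\alpha+1)$, and consider \eqref{eq:wn} with forward map $G$. Suppose a posterior contracts in $L^2$, uniformly over $\F$, at a rate $n^{-r}$ with $r>\alpha/(4\alpha+6)$. By Theorem \ref{thm:lower}, no polynomial-time algorithm can then produce a function within $n^{-r}$ of a posterior draw with probability tending to one uniformly over $\F$.

The exponents that \cite{AD} obtain for deep Gaussian process priors approach $1/2$ as the smoothness grows, and so lie in this range. Their theorem concerns a Dirichlet problem with random design, and we do not prove its periodic analogue here. What our results show is that in the periodic problem any prior with such a guarantee is intractable in high dimension, while about half of the exponent can be had in polynomial time.

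\subsection{Scope of the Results}

The estimator enumerates very large lists and is not meant for practical use. Corollary \ref{cor:sep} also requires dimensions far above those of physical space. We have not optimised that threshold, the condition $\alpha\ge10$, or the term $10/(\gamma-1)$ that separates our bounds.

Periodicity and the monotonicity of the $g_j$ are used throughout the upper bound. Whether it extends to bounded domains, to inner functions with critical points, or to deeper compositions is open. So is the case of Darcy's equation. Fine layers change the effective permeability at second order there too, but the Newton step would have to invert a transport operator.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:transfer}}

Suppose there are $J_0$ rounds. In \eqref{eq:rd}, divide the sample into $J_0$ batches and answer each round from a fresh batch, using the average of $Y_i\varphi(X_i)$. The $Y_i$ are uniformly sub-Gaussian given the $X_i$. By Bernstein's inequality, conditionally on earlier batches, the error is
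\[
O\big(\|\varphi\|_2\sqrt{x/n}+\|\varphi\|_\infty x/n\big)
\]
with probability at least $1-2e^{-x}$. Take $x=(\log n)^{3/2}$ and a union bound over the polynomially many queries.

In \eqref{eq:wn}, draw independent white noises $W_1,\dots,W_{J_0}$ with average $\bar W$. The processes $Y+\sqrt{J_0/n}\,(W_i-\bar W)$ are independent copies of \eqref{eq:wn} with $n/J_0$ in place of $n$. Answer a query in round $i$ by testing the $i$th copy against the projection of $\varphi$ onto frequencies $|k|\le n$. Since $\G(f)$ is bounded in $H^1$, the projection causes a bias $O(\|\varphi\|_2/n)$. The Gaussian tail bound and a union bound complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Throughout, $n$ is large and all answers satisfy \eqref{eq:query}. Until the final step we assume $d\ge2\alpha+3$. From \eqref{eq:lambda}, \eqref{eq:params} and $\gamma\ge\alpha\ge10$ we get
\begin{equation}\label{eq:numerology}
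\tau\lesssim\lambda^{-2\alpha-3-\frac5{\gamma-1}}(\log n)^2,\qquad
\rho^{-1}\le\lambda^{\frac{23}{22(\gamma-1)}},\qquad
\rho^{-(d-1)}\le\lambda^3,\qquad\nu_0\le\lambda .
\end{equation}

\subsubsection{The Size of the Profile}

Write $F_k$ for the Fourier coefficients of $F$, and $s=\|H\|_\infty$.

\begin{lemma}\label{lem:size}
Suppose $\|H\|_2>\lambda^{-\alpha}$. Then
\begin{enumerate}[(i)]
\item $\lambda^{-1}\lesssim\delta\le1$ and $\en\delta\gtrsim\lambda^{-2\alpha-3}=\rho^\Gamma$;
\item there is an integer $1\le\xi\le2/\delta$ with $|F_\xi|\ge\|H_2\|_2/2$;
\item $\|F'\|_\infty\lesssim s^{1-1/\alpha}$ and $\|H_2\|_2\gtrsim s^{1+5/(2\alpha)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\|H^{(\alpha)}\|_2\le R$, H\"older's inequality on the Fourier side gives
\[
\|H\|_2\lesssim\|H_1\|_2^{\alpha/(\alpha+1)},\qquad\|H_1\|_2\lesssim\|H_2\|_2^{(\alpha+1)/(\alpha+2)}.
\]
Hence $\|H_1\|_2\gtrsim\lambda^{-\alpha-1}$ and $\delta\gtrsim\|H_1\|_2^{1/(\alpha+1)}\gtrsim\lambda^{-1}$. The bound $\delta\le1$ follows from Parseval's identity.

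(ii) The frequencies $|k|>2/\delta$ contribute at most $\delta^2\|H_1\|_2^2/4=\|H_2\|_2^2/4$ to the sum $\|H_2\|_2^2=\sum_{k\ne0}k^{-4}|F_k|^2$. Now use $\sum_{k\ne0}k^{-4}<3$ and $|F_{-k}|=|F_k|$.

(iii) The first bound is the Landau--Kolmogorov inequality. For the second, Cauchy--Schwarz gives
\[
s\le\|K_NH\|_\infty+CN^{-\alpha}\le CN^{5/2}\|H_2\|_2+CN^{-\alpha}.
\]
Take $N$ to be a large multiple of $s^{-1/\alpha}$.
\end{proof}

\subsubsection{The Lists Contain Accurate Phases}

\begin{lemma}\label{lem:list}
Suppose $\|H\|_2>\lambda^{-\alpha}$. Then each $\mathcal L_j$ contains a pair $(I,\tilde g)$ with $\avg_I|\tilde g-g_j|=o(\delta)$.
\end{lemma}

\begin{proof}
Take $j=1$ and put $S=\max(\|a'\|_\infty,\en/\rho)$. Lemma \ref{lem:size}(i) gives $\rho^{\Gamma-1}\lesssim S$. By the Landau--Kolmogorov inequality and \eqref{eq:Psi},
\begin{equation}\label{eq:aderiv}
\|a^{(k)}\|_\infty\lesssim\rho^{1-k}\|a'\|_\infty+\rho^{\Gamma-k}\|a^{(\Gamma)}\|_\infty\lesssim S\rho^{1-k},\qquad1\le k\le\Gamma .
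\end{equation}

\emph{Choice of parameters.} Let $t_*\in[0,2\pi]$ be such that $g_1(t_*)$ maximises $|a'|$. Choose $\hat c,t_0,y_0,p_0$ within $1/n$ of $c,t_*,g_1(t_0),g_1'(t_0)$ respectively. Let $P$ be the Taylor polynomial of $\Psi$ of degree $\Gamma-1$ at $(y_0,p_0)$, with its coefficients rounded. By \eqref{eq:Psi},
\begin{equation}\label{eq:Papprox}
\sup_D|P-\Psi|\lesssim\rho^\Gamma+n^{-1}\lesssim\en\delta\le S\rho\delta .
\end{equation}
Rounding the value of $g_1'$ at the left end of each subinterval gives a path $\bar g$ with $|\bar g-g_1|+|\bar g'-g_1'|\lesssim1/n$ on $I$. Let $\tilde g$ be the minimiser of \eqref{eq:cost} with the same terminal value as $\bar g$.

\emph{The residual is small.} We have $\|\hat m_1-K_\mu m_1\|_2\lesssim\tau\mu^{5/2}$. By \eqref{eq:aderiv}, the $\gamma$th derivative of $a\circ g_1$ is $O(S\rho^{1-\gamma})$. By \eqref{eq:Psi}, the $(\gamma-1)$th derivative of $E(g_1,g_1')$ is $O(\en)$. Since $\rho\mu\ge\lambda^{1/(\gamma-1)}$, Jackson's inequality gives
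\[
\|(K_\mu-\mathrm{Id})\Psi(g_1,g_1')\|_\infty\lesssim S\rho(\rho\mu)^{-\gamma}+\en\mu^{1-\gamma}\lesssim S\rho/\lambda\lesssim S\rho\delta .
\]
Combine these bounds with \eqref{eq:hom}, using $\avg_I|\varphi|\lesssim\rho^{-1/2}\|\varphi\|_2$ and $S\ge\en/\rho$. This yields
\[
\frac{\avg_I|\hat m_1-\Psi(g_1,g_1')|}{S\delta}\lesssim\rho^{1/2}+\frac{\rho^{1/2}\tau\mu^{5/2}}{\en\delta}
\lesssim\rho^{1/2}+\rho^{-2}\lambda^{-\frac5{2(\gamma-1)}}(\log n)^2 .
\]
The right side tends to zero by \eqref{eq:numerology}, because $23/11<5/2$. By \eqref{eq:Papprox}, the cost of $\bar g$ is therefore $o(S\delta)$, and so is that of $\tilde g$. Applying \eqref{eq:Papprox} once more gives
\begin{equation}\label{eq:resid}
\avg_I|\zeta|=o(S\delta),\qquad\zeta:=\Psi(g_1,g_1')-\Psi(\tilde g,\tilde g').
\end{equation}

\emph{Stability.} Let $v=g_1-\tilde g$, which is $O(1/n)$ at both ends of $I$. Since $D$ is convex,
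\[
\zeta=b_0v+b_1v'\quad\text{almost everywhere on }I,
\]
where $b_0$ and $b_1$ are averages of $\partial_y\Psi$ and $\partial_p\Psi$ along segments in $D$. In particular $b_1\simeq\en$.

Suppose first that $S=\en/\rho$. Then $|b_0/b_1|\lesssim1/\rho$, and Gronwall's inequality on an interval of length $c_1\rho$ gives
\[
\sup_I|v|\lesssim n^{-1}+\rho\,\en^{-1}\avg_I|\zeta| .
\]

Suppose instead that $S=\|a'\|_\infty$. We have $\|a''\|_\infty\lesssim S/\rho$ by \eqref{eq:aderiv}, and $|\partial_yE|\lesssim\en\le\rho S$. If $c_1$ is small enough, the choice of $t_*$ ensures that $\partial_y\Psi$ has constant sign and modulus at least $S/4$ on $D$. When the sign is positive,
\[
|v|'\le-C^{-1}(S/\en)|v|+C|\zeta|/\en\quad\text{almost everywhere}.
\]
Integrating over $I$ gives $\avg_I|v|\lesssim\en(S\rho)^{-1}|v(t_0)|+S^{-1}\avg_I|\zeta|$. When the sign is negative, the same argument applies from the right endpoint.

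In every case $\avg_I|v|\lesssim n^{-1}+S^{-1}\avg_I|\zeta|$, which is $o(\delta)$ by \eqref{eq:resid}.
\end{proof}

Call a demodulator \emph{good} if
\begin{equation}\label{eq:good}
|F_\xi|\ge\tfrac12\|H_2\|_2\qquad\text{and}\qquad|\langle e^{\ii\xi g_j},\omega_j\rangle|\ge\tfrac12\quad\text{for all }j .
\end{equation}
Note that $|\langle e^{\ii\xi g_j},\omega_j\rangle-1|\le\xi\avg_{I_j}|g_j-\tilde g_j|$. By Lemmas \ref{lem:size} and \ref{lem:list}, a good demodulator exists whenever $\|H\|_2>\lambda^{-\alpha}$.

\subsubsection{Convergence of the Newton Step}

We first identify what \eqref{eq:Z} estimates. Since $(-\Delta+\hat f)u=1-(f-\hat f)u$, exact answers would give $Z(\psi)=\langle z,\psi\rangle$, where
\begin{equation}\label{eq:z}
z=K_N\Big(f+\frac{(f-\hat f)(u-\hat u)}{\hat u}\Big).
\end{equation}
By Lemma \ref{lem:pde}, the functions $1/\hat u$, $\nabla\hat u$ and $\Delta\hat u$ are bounded. Bernstein's inequality then shows that the query in \eqref{eq:Z} has $\|\cdot\|_*$-norm $O(N^2\|\psi\|_*)$. Hence
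\begin{equation}\label{eq:Zerr}
|Z(\psi)-\langle z,\psi\rangle|\lesssim\tau N^2\|\psi\|_* .
\end{equation}

\begin{lemma}\label{lem:newton}
Suppose the demodulator is good, $\nu_0\le\nu\le\lambda$, $s\gtrsim\nu^{-\alpha}$ and $\|\hat f-f\|_\infty\lesssim\nu^{-\alpha}$. Then the Newton step at level $\nu$ is not abandoned, and
\[
\|\hat f^+-f\|_\infty\lesssim\nu^{-\alpha-2}+\lambda^{-\alpha}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:pde}, the fraction in \eqref{eq:z} is uniformly $O(\nu^{-2\alpha})$, and hence $O(N^{-\alpha})$. Also $\|f\|_{C^\alpha}\lesssim1$, because $\gamma\ge\alpha$. Therefore
\begin{equation}\label{eq:zbias}
\|z-f\|_\infty\lesssim N^{-\alpha},\qquad\|z-f\|_{C^1}\lesssim N^{1-\alpha}.
\end{equation}

\emph{The inner functions.} Take $j=1$. The target of $\hat M_1$ is
\[
M(x_1,x_2)=\int f\prod_{i\ge3}\omega_i(x_i)\ud x_3\cdots\ud x_d=A\big(g_1(x_1)+g_2(x_2)\big),
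\]
where $A$ has Fourier coefficients $F_k\prod_{i\ge3}\langle e^{\ii kg_i},\omega_i\rangle$. Considering $k=\xi$, we get from \eqref{eq:good} and Lemma \ref{lem:size}(iii), whose proof uses no lower bound on $\|H\|_2$, that
\begin{equation}\label{eq:Alower}
\|A'\|_2\gtrsim\|H_2\|_2\gtrsim s^{1+5/(2\alpha)}\gtrsim\nu^{-\alpha-5/2}.
\end{equation}

By \eqref{eq:numerology}, the test functions that define $\hat M_1$ have $L^2$ norm $O(\lambda^{3/2})$ and supremum norm $O(\lambda^3)$. There are $O(N^2)$ of them, and the corresponding frequencies are $O(N)$. Thus \eqref{eq:Zerr}, \eqref{eq:zbias} and $\|\omega_i\|_1=1$ give
\begin{equation}\label{eq:eta}
\|\hat M_1-M\|_{H^1}\lesssim N^{1-\alpha}+\tau N^4\lambda^{3/2}\lesssim\eta:=\nu^{-7(\alpha-1)/4}+\lambda^{11/2-2\alpha}.
\end{equation}
Since $\alpha\ge10$, \eqref{eq:Alower} shows that $\eta=o(\|A'\|_2)$.

The substitution $y=g_2(x_2)$ yields the identity
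\[
B(x_1):=\int\partial_1M\,\overline{\partial_2M}\ud x_2=g_1'(x_1)\int|A'(g_1+g_2)|^2g_2'\ud x_2=g_1'(x_1)\|A'\|_2^2 .
\]
By Cauchy--Schwarz and \eqref{eq:eta}, $\|\hat B_1-B\|_1\lesssim\eta\|A'\|_2$. As $g_1'$ has mean one, it follows that $\int\hat B_1\simeq\|A'\|_2^2\gg1/n$ and
\[
\Big\|\hat B_1\Big/\!\int\hat B_1-g_1'\Big\|_1\lesssim\eta/\|A'\|_2 .
\]
Clipping does not increase this distance, and rescaling increases it by at most a constant factor. The same argument applies to every $j$. Integrating, and using \eqref{eq:Alower} and Lemma \ref{lem:size}(iii), we obtain
\begin{equation}\label{eq:Fghat}
\|F\circ\hat g-f\|_\infty\le\|F'\|_\infty\|\hat g-g\|_\infty\lesssim s^{-7/(2\alpha)}\eta\lesssim\nu^{7/2}\eta\le\nu^{(21-7\alpha)/4}+\lambda^{9-2\alpha}.
\end{equation}
For $\alpha\ge10$ the right side is at most $\nu^{-\alpha-2}+\lambda^{-\alpha}$.

\emph{The profile.} For a function $\varphi$ on $\T^d$ define
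\[
\mathcal A\varphi(y)=\int\varphi(x)K_\lambda(y-\hat g(x))\,\hat g_1'(x_1)\ud x .
\]
The map $\hat g_1$ is an increasing diffeomorphism of the circle. A change of variable in $x_1$ therefore gives $\mathcal A(F\circ\hat g)=K_\lambda F$ and $\|\mathcal A\varphi\|_\infty\lesssim\|\varphi\|_\infty$. By \eqref{eq:Zerr}, $\|\hat F-\mathcal Az\|_\infty\lesssim\lambda\tau N^2\lesssim\lambda^{-\alpha}$. Hence
\[
\|\hat F-F\|_\infty\lesssim\lambda^{-\alpha}+\|z-f\|_\infty+\|f-F\circ\hat g\|_\infty\lesssim\nu^{-\alpha-2}+\lambda^{-\alpha}.
\]
Together with \eqref{eq:Fghat}, this proves the lemma.
\end{proof}

\subsubsection{Selection, and Completion of the Proof}

\begin{lemma}\label{lem:select}
For any integer $\lambda\ge1$, any tolerance $\tau\ge n^{-1/2}$ and any continuous candidates with values in $[R^{-1},R]$, the selection step returns $\hat f$ with
\[
\|\hat f-f\|_2\lesssim\min_i\|f_i-f\|_2+\lambda^{-\alpha}+\tau\lambda^2 .
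\]
\end{lemma}

\begin{proof}
Suppose $|Z(\psi)-\langle v,\psi\rangle|\le\eta$ for all $\psi$ used to define the winner $\hat v$. Let $v_*$ be the $v_i$ nearest to $v$. The criterion at $v_*$, and hence at $\hat v$, is at most $\eta+\|v_*-v\|_2$. If $\|\hat v-v_*\|_2\ge n^{-1/2}$ we may test with the normalised difference of $\hat v$ and $v_*$. In any case,
\[
\|\hat v-v\|_2\le3\|v_*-v\|_2+2\eta+n^{-1/2}.
\]

All the test functions satisfy $\|\psi\|_*\lesssim1$. By Lemma \ref{lem:pde}, the first stage therefore gives $\|G(f_{i_0})-u\|_2\lesssim\min_i\|f_i-f\|_2+\tau$. In the second stage, \eqref{eq:z} and \eqref{eq:Zerr} allow us to take $v=f$ and $\eta\lesssim\lambda^{-\alpha}+\|G(f_{i_0})-u\|_2+\tau\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $N^d\le n$, Lemma \ref{lem:pde} and \eqref{eq:query} give
\[
\|f_N^{\rm pil}-f\|_\infty\lesssim N^{-\alpha}+\tau N^{2+d/2}.
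\]
For $d\le2\alpha+2$ and $N=\lambda$, this is $O(\lambda^{-\alpha})$, as required. For $d\ge2\alpha+3$ and $N=\nu_0$, it is $O(\nu_0^{-\alpha})$.

Let $d\ge2\alpha+3$. By Lemma \ref{lem:select}, it suffices to find one candidate within $O(\lambda^{-\alpha})$ of $f$ in $L^2$. If $\|H\|_2\le\lambda^{-\alpha}$, a constant will do, because $\|f-c\|_2\lesssim\|H\|_2$.

Otherwise $s>\lambda^{-\alpha}$ and there is a good demodulator. If $s\ge\nu_0^{-\alpha}$, consider the run with this demodulator started from the pilot at level $\nu_0$. If $s<\nu_0^{-\alpha}$, start from the constant nearest to $c$ at level $\lfloor s^{-1/\alpha}\rfloor\in[\nu_0,\lambda]$. In both cases $s\gtrsim\nu^{-\alpha}$ and $\|\hat f-f\|_\infty\lesssim\nu^{-\alpha}$ initially. Lemma \ref{lem:newton} shows that both bounds persist when $\nu$ is updated. Since $\nu_0$ grows like a power of $n$, the level $\lambda$ is reached after a bounded number of steps. The constants therefore remain bounded, and the run ends with $\|\hat f-f\|_\infty\lesssim\lambda^{-\alpha}$.

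It remains to count operations. As $d$ and $\Gamma$ are fixed, the lists, the runs and the queries are polynomial in number. All runs can proceed in parallel, so the number of rounds is bounded. Every function that occurs is Lipschitz on each of polynomially many boxes, with polynomially bounded size and Lipschitz constant. Integrals can therefore be computed to any accuracy $n^{-C}$ in polynomial time. The same holds for $\hat u=G(\hat f)$, its gradient and its Laplacian. For example, one can iterate $v\mapsto(R-\Delta)^{-1}(1+(R-\hat f)v)$, which contracts the supremum norm by the factor $1-R^{-2}$. For large $C$ these numerical errors are absorbed by the bounds above. The statements about \eqref{eq:wn} and \eqref{eq:rd} follow from Lemma \ref{lem:transfer}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The symbols $n$ and $\lambda$ are now redefined. Fix $q$ with $\alpha/r<q<q(\G)$. For large $L$ let
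\[
\lambda=\lceil L^{2\gamma}\log L\rceil,\qquad\varepsilon=\lambda^{-\alpha},\qquad n=\lfloor\lambda^q\rfloor .
\]
Then $n$ is polynomial in $L$, and $n^{-r}=o(\varepsilon)$.

\subsubsection{Encoding a Tensor in a Layered Potential}

Divide $[0,2\pi]$ into $L-1$ equal cells, numbered $1,\dots,L-1$. Let $\chi:\T\to[0,1]$ be smooth, zero near the endpoints of the cells, and equal to one at distance more than $L^{-2}$ from them. We can arrange that $\|\chi\|_{C^k}\lesssim L^{2k}$ for each $k$.

For a sign vector $\varsigma=(\varsigma_0,\dots,\varsigma_{L-1})$, let $\phi_\varsigma$ equal $\pi\chi$ on cell $i$ if $\varsigma_i\ne\varsigma_0$, and zero there otherwise. Define a linear map $U:\R^L\to L^2(\T;\mathbb C)$ by
\[
Uv=v_0\frac{1+e^{\ii\pi\chi}}2+v_i\frac{1-e^{\ii\pi\chi}}2\qquad\text{on cell }i .
\]
Then $U\varsigma=\varsigma_0e^{\ii\phi_\varsigma}$. The function $1+e^{\ii\pi\chi}$ is supported on a set of measure $O(1/L)$, and the cells are disjoint. Hence $\|U\|\lesssim L^{-1/2}$, also for complex inputs.

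Write $\one=(1,\dots,1)$ and define $\Phi:(\R^L)^{\otimes d}\to L^2(\T^d)$ by
\[
\Phi v=\varepsilon\re\big(e^{\ii\lambda\one\cdot x}U^{\otimes d}v\big),\qquad\text{so that}\quad\|\Phi\|\lesssim\varepsilon L^{-d/2}.
\]
For $\sigma=\sigma_1\otimes\dots\otimes\sigma_d$ we have
\[
h_\sigma:=\Phi\sigma=\pm\varepsilon\cos(\lambda g),\qquad g_j(t)=t+\phi_{\sigma_j}(t)/\lambda .
\]
Since $L^{2\gamma}=o(\lambda)$, the potential $f_\sigma=1+h_\sigma$ belongs to $\F$ for large $L$. Also $\|h_\sigma\|_2\simeq\varepsilon$.

We claim that there are a known constant $y_*$ and an explicit linear map $\Lambda$ such that, uniformly in $\sigma$,
\begin{equation}\label{eq:affine}
\|\G(f_\sigma)-y_*-\Lambda\sigma\|_2=o(n^{-1/2}),\qquad\sqrt n\,\|\Lambda\|=o(L^{-b})\quad\text{for some }b\in(d/4,d/2).
\end{equation}
For $G_{\rm dir}$ take $y_*=1$ and $\Lambda=\Phi$. For the other two maps take $\Lambda=-(1-\Delta)^{-1}\Pi\Phi$, where $\Pi$ is the projection onto frequencies $|k|\ge\lambda/2$. The first part of \eqref{eq:affine} then follows from Lemma \ref{lem:born}. For $G$ it uses $q<4\alpha+6$, which gives $\varepsilon^2\lambda^{-3}=o(n^{-1/2})$.

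For the second part, $n\|\Lambda\|^2\lesssim\lambda^{q-2\alpha-2\kappa}L^{-d}$, where $\kappa=0$ for $G_{\rm dir}$ and $\kappa=2$ otherwise. Since $q-2\alpha-2\kappa<d/(4\gamma)$, this is $O(L^{-d/2-c'})$ for some $c'>0$. Any $b$ slightly larger than $d/4$ will do.

\subsubsection{Query Algorithms}

Answer every query $\varphi$ by $\langle y_*,\varphi\rangle$. This produces a fixed list of polynomially many queries and a fixed output $\hat f$. Now draw the signs at random.

For a fixed tensor $v$, the variable $\langle v,\sigma\rangle$ is a multilinear polynomial of degree $d$ in independent signs, with second moment $|v|^2$. Hypercontractivity \cite[Theorem 9.23]{OD} gives
\[
P(|\langle v,\sigma\rangle|>t|v|)\le\exp(-c_dt^{2/d})\quad\text{for all large }t .
\]
Take $t=L^{d/8}$. With probability tending to one, every query on the list satisfies
\[
|\langle\Lambda\sigma,\varphi\rangle|\le t\|\Lambda\|\|\varphi\|_2=o(n^{-1/2})\|\varphi\|_2,
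\]
and also $|\langle h_\sigma,\hat f-1\rangle|\le t\|\Phi\|\|\hat f-1\|_2=o(\varepsilon)\|\hat f-1\|_2$.

For such $\sigma$, \eqref{eq:affine} shows that the answers are valid for $f_\sigma$. The last inequality shows that $h_\sigma$ is nearly orthogonal to $\hat f-1$, so $\|\hat f-f_\sigma\|_2\gtrsim\varepsilon\gg n^{-r}$. This proves (i).

\subsubsection{Polynomial-Time Estimators}

Suppose a polynomial-time estimator attains the exponent $r$. Let $T$ be an instance of the testing problem in Conjecture \ref{conj}, with $b$ as in \eqref{eq:affine}. Draw a fresh standard Gaussian tensor $\mathcal Z'$ and put $T^\pm=(T\pm\mathcal Z')/\sqrt2$. Given $\sigma$, these tensors are independent, with identity covariance. Their mean is zero under the null and $\beta\sigma$ under the alternative, where $\beta=L^{-b}/\sqrt2$.

On the polynomially many Fourier modes that the estimator reads, generate
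\[
\tilde Y=y_*+\beta^{-1}\Lambda T^++(n^{-1}\mathrm{Id}-\beta^{-2}\Lambda\Lambda^*)^{1/2}W',
\]
where $W'$ is fresh white noise and $\Lambda$ is followed by the projection onto those modes. The square root exists by \eqref{eq:affine}, and all matrices can be computed to any polynomial accuracy in polynomial time. Under the alternative, $\tilde Y$ has the law of $y_*+\Lambda\sigma+n^{-1/2}W$. By \eqref{eq:affine}, this law is within $o(1)$ in total variation of \eqref{eq:wn} with $f=f_\sigma$. The estimator applied to $\tilde Y$ thus satisfies $\|\hat f-1-h_\sigma\|_2=o(\varepsilon)$ with probability tending to one.

Let $v=\Phi^*(\hat f-1)$. Reject the null if $v\ne0$ and $\langle v,T^-\rangle/|v|>\log L$. Under the null this statistic is standard normal given $v$. Under the alternative it is conditionally normal with variance one, and on the above event its mean is
\[
\beta\frac{\langle\hat f-1,h_\sigma\rangle}{|\Phi^*(\hat f-1)|}\gtrsim\frac{\beta\varepsilon}{\|\Phi\|}\gtrsim L^{d/2-b}\gg\log L .
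\]
Both error probabilities tend to zero, which contradicts Conjecture \ref{conj}. This proves (ii). \qed

\section{PDE Results for Layered Potentials}\label{app:pde}

\subsection{Basic Estimates}

\begin{lemma}\label{lem:pde}
Let $f,\hat f$ be continuous with values in $[R^{-1},R]$, and let $u=G(f)$ and $\hat u=G(\hat f)$. Then
\[
R^{-1}\le u\le R,\qquad\|\nabla u\|_\infty+\|\Delta u\|_\infty\lesssim1,\qquad\|u-\hat u\|_p\lesssim\|f-\hat f\|_p\quad(p=2,\infty).
\]
If also $\|f\|_{C^\alpha}\lesssim1$, then $\|u\|_{C^\alpha}+\|\Delta u\|_{C^\alpha}\lesssim1$.
\end{lemma}

\begin{proof}
The maximum principle gives the bounds on $u$, and shows that $(-\Delta+f)^{-1}$ has norm at most $R$ on $L^\infty$. The energy inequality gives the same bound on $L^2$. Apply these to $(-\Delta+f)(u-\hat u)=(\hat f-f)\hat u$.

The Green function of the torus has an integrable gradient, so $\|u\|_{C^{k+1}}\lesssim\|u\|_\infty+\|\Delta u\|_{C^k}$. The remaining claims follow by induction from $\Delta u=fu-1$.
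\end{proof}

\subsection{Proof of Proposition \ref{prop:hom}}

A change of variable in any one coordinate $x_j$ shows that
\begin{equation}\label{eq:cov}
\int|\varphi(g(x))|^2\ud x_j\simeq\|\varphi\|_2^2
\end{equation}
for $\varphi\in L^2(\T)$, uniformly in the other coordinates. Put $h=H(g)=f-c$ and $w=1-cu$. Then $(-\Delta+f)w=h$. Integrating \eqref{eq:pde} over $x'$ gives $1+u_1''-cu_1=\int hu\ud x'$, so
\begin{equation}\label{eq:m}
m_1=\int h(1-w)\ud x'=a(g_1)-\int hw\ud x' .
\end{equation}

\emph{The corrector.} Let $\mathbf b=\nabla g/|\nabla g|^2$ and $w_0=-H_2(g)/|\nabla g|^2$. The field $\mathbf b$ is bounded in $C^2$, and $\mathbf b\cdot\nabla(\varphi(g))=\varphi'(g)$. For $\psi\in H^1(\T^d)$, two integrations by parts give
\[
\int h\psi=-\int H_1(g)\,\mathbf b\cdot\nabla\psi+\int H_2(g)\,\nabla\cdot\big(\mathbf b\,(\nabla\cdot\mathbf b)\,\psi\big).
\]
On the other hand, $\nabla w_0=-H_1(g)\mathbf b+O(|H_2(g)|)$ and $w_0=O(|H_2(g)|)$ pointwise. The terms containing $H_1$ cancel in the weak formulation for $w-w_0$, and \eqref{eq:cov} gives
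\[
\Big|\int\nabla(w-w_0)\cdot\nabla\psi+f(w-w_0)\psi\Big|\lesssim\|H_2\|_2\|\psi\|_{H^1}.
\]
Taking $\psi=w-w_0$ and using $f\ge R^{-1}$, we conclude that $\|w-w_0\|_{H^1}\lesssim\|H_2\|_2$. In particular,
\[
\partial_2\Big(\frac w{g_2'}\Big)=-\frac{H_1(g)}{|\nabla g|^2}+\varrho,\qquad\|\varrho\|_{L^2(\T^d)}\lesssim\|H_2\|_2 .
\]

\emph{The marginal.} Since $h=\partial_2(H_1(g))/g_2'$, integration by parts in $x_2$ gives
\[
\int hw\ud x'=-\int H_1(g)\,\partial_2\Big(\frac w{g_2'}\Big)\ud x'=E(g_1,g_1')-\int H_1(g)\varrho\ud x' .
\]
By Cauchy--Schwarz in $x'$ and \eqref{eq:cov}, the last term has $L^2(\ud x_1)$ norm $O(\|H_1\|_2\|H_2\|_2)=O(\en\delta)$. With \eqref{eq:m}, this proves \eqref{eq:hom}.

\emph{Regularity of $\Psi$.} Substitute $s_j=g_j(x_j)$, and let $p_j=g_j'\circ g_j^{-1}$. These functions are bounded in $C^{\gamma-1}$ and bounded below. Then
\[
E(y,p)=\int_{\T^{d-1}}H_1(y+s_2+\dots+s_d)^2\,\frac{\prod_{j\ge2}p_j(s_j)^{-1}}{p^2+\sum_{j\ge2}p_j(s_j)^2}\ud s .
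\]
The fraction has bounded mixed derivatives of order up to $\gamma-1$ in each $s_j$, and of any fixed order in $p$. A derivative in $y$ can be moved onto any $s_j$ by translating that variable. Up to $(\gamma-1)(d-1)=\Gamma$ such derivatives can therefore be absorbed by the fraction. What remains is bounded by a multiple of $\int H_1^2=\en$. The same argument with $H$ in place of $H_1^2$ bounds the derivatives of $a$. Finally, the $p$-derivative of the fraction lies between two negative constants, so $\partial_p\Psi=-\partial_pE\simeq\en$. \qed

\subsection{The Second-Order Response to the Hard Potentials}

\begin{lemma}\label{lem:born}
In the notation of Appendix \ref{app:lower}, let $h=h_\sigma$, $V=(1-\Delta)^{-1}$ and $\Omega=1+d\lambda^2$. Then $\|h-\Pi h\|_2=O(\lambda^{-k})$ for every $k$, and
\[
\Big\|G(1+h)-1-\frac{\varepsilon^2}{2\Omega}+Vh\Big\|_2\lesssim\varepsilon^2\lambda^{-3}.
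\]
\end{lemma}

\begin{proof}
Write $\lambda g=\lambda\one\cdot x+\phi$, where $\phi=\sum_j\phi_{\sigma_j}(x_j)$. Note that $L^4\le\lambda$. Call a function \emph{slow} if its $C^k$ norm is $O(L^{2k})$ for every $k$. The part of a slow function at frequencies above $\lambda/2$ is smaller than any power of $1/\lambda$, in any fixed Sobolev norm. Since $e^{\ii\phi}$ is slow, the first claim follows, and $\|Vh\|_2\lesssim\varepsilon\lambda^{-2}$.

The function $w=1-G(1+h)$ satisfies $w=Vh-V(hw)$. As $\|h\|_\infty\le\varepsilon$, we get $\|w\|_2\lesssim\varepsilon\lambda^{-2}$. Iterating once gives
\begin{equation}\label{eq:born}
G(1+h)=1-Vh+V(hVh)+O_{L^2}(\varepsilon^3\lambda^{-2}),
\end{equation}
and $\varepsilon^3\lambda^{-2}\le\varepsilon^2\lambda^{-3}$.

For $|k|\le\lambda/2$, Taylor's theorem gives
\[
(1+|\lambda\one+k|^2)^{-1}=\Omega^{-1}-2\lambda\Omega^{-2}\,\one\cdot k+O(\lambda^{-4}|k|^2).
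\]
Apply this to the Fourier series of $e^{\ii\phi}$, whose $H^2$ norm is $O(L^4)=O(\lambda)$. We find
\[
Vh=\theta h+O_{L^2}(\varepsilon\lambda^{-3}),\qquad\theta=\Omega^{-1}-2\lambda\Omega^{-2}\,\one\cdot\nabla\phi .
\]
Consequently
\[
hVh=\tfrac12\varepsilon^2\theta+\tfrac12\varepsilon^2\theta\cos(2\lambda g)+O_{L^2}(\varepsilon^2\lambda^{-3}).
\]
The function $\lambda^2\theta e^{2\ii\phi}$ is slow, so $\|V(\theta\cos(2\lambda g))\|_2\lesssim\lambda^{-4}$. The operator $V\nabla$ is bounded on $L^2$ and $\|\phi\|_2\lesssim1$, so $\|V\theta-\Omega^{-1}\|_2\lesssim\lambda^{-3}$. Substituting into \eqref{eq:born} completes the proof.
\end{proof}

\end{document}
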